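\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Exact Guarantees for Every Support Size]{Robust Sequential Search with Unbounded Values: Exact Guarantees for Every Support Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An individual searches, with free recall and discounting, among i.i.d.\ alternatives whose distribution is unknown. Schlag and Zapechelnyuk showed that after every history she can obtain $1/2$ of the optimum in binary environments and $1/4$ in all environments. For unbounded values, we determine all guarantees that a single rule can give as a function of the number $k$ of distinct alternatives that improve on the outside option. When discounting is the only cost, these are the weakly decreasing chain sequences. The best ratio for a known $k$ is then $1/(4\cos^2\frac{\pi}{k+3})$, and one rule attains $\frac14+\frac1{4(2k+1)(2k+3)}$ for all finite $k$ at once. The guarantees hold for every monotone subadditive valuation of the alternatives found, even against a prophet. With an additional per-round cost and unbounded values, we find the exact ratio for every positive outside option.

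\bigskip
\noindent\emph{JEL Classification:} D83, D81, C44
\end{abstract}

\maketitle

\section{Introduction}

Imagine that you interview job applicants one at a time. Applicants come in a few grades of quality, but you know neither how good each grade is nor how common it is. Every further interview delays the hiring. You would like a way of deciding when to stop that looks reasonable at every stage, whatever the pool of applicants turns out to be. How does the best possible guarantee depend on the number of grades? Can you benefit from this number being small if you do not know it? And what if you have several positions to fill?

\citet{SZ} provide a framework for such questions. Alternatives are drawn independently from an unknown distribution, called the environment. Recall is free, payoffs are discounted, and the outside option is positive. The \emph{performance ratio} of a rule is the fraction of the optimal payoff that it delivers in every feasible environment and after every history. Their Theorem 1 gives a rule with ratio $1/2$ when at most one value above the outside option can occur. Their Theorem 2 gives a rule with ratio $1/4$ in all environments. Both constants are optimal when values are unbounded.\footnote{We number their results as in the August 2020 version, arXiv:2008.00502.}

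As a bound that is uniform over all environments, $1/4$ therefore cannot be raised. We show that it is only the limit of a sequence of better guarantees, and that it holds for a much larger class of problems. Let $k$ bound the number of distinct alternatives that the environment can generate and that improve on the outside option. Their values and probabilities are unknown. Every rule has a \emph{profile} $(r_0,r_1,\dots)$ that lists its performance ratio for each $k$.

Our first contribution is to find all attainable profiles when values are unbounded (Theorem \ref{T:main}). If discounting is the only cost of search, a weakly decreasing nonnegative profile is attainable if and only if there are numbers $a_0,a_1,\dots$ in $[0,1]$ with
\[
r_0\le a_0\qquad\text{and}\qquad r_k\le(1-a_{k-1})a_k\quad\text{for all }k\ge1.
\]
The two theorems of Schlag and Zapechelnyuk correspond to the profiles $(\frac12,\frac12,0,0,\dots)$ and $(\frac14,\frac14,\dots)$. It follows that the best ratio for a known $k$ is
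\[
\rho_k=\frac{1}{4\cos^2\frac{\pi}{k+3}},
\]
which is $1/2$, about $0.382$, and $1/3$ for $k=1,2,3$ (Theorem \ref{T:k}). It also follows that a single rule, which does not use $k$, attains
\[
\frac14+\frac{1}{4(2k+1)(2k+3)}
\]
for all finite $k$ at once (Theorem \ref{T:all}). In every environment with finite support this rule stays above $1/4$ by a margin that is uniform over histories. The leading term $1/(16k^2)$ of the margin is the largest possible.

Our second contribution is to establish these guarantees in a more general model and against a more demanding benchmark. The gain from search may be any monotone subadditive function of the set of alternatives found, so the individual may be assembling a team or filling a shopping basket. She may be compared with someone who searches forever for free and consumes her findings along the way. This benchmark is at least the payoff of a prophet who foresees all draws. Neither change lowers any of the ratios. Without a restriction on complementarities, no positive constant can be guaranteed (Appendix \ref{s:compl}).

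Our third contribution concerns a per-round cost of search in addition to discounting. Theorem 3 of Schlag and Zapechelnyuk retains the ratio $1/4$ if the outside option is at least twice the present cost of searching forever. Our characterization covers such costs. For unbounded values, it shows that their condition is also necessary, and it gives the exact ratio for all smaller outside options (Theorem \ref{T:cost}).

The rules behind these results are simple. They count the distinct improving alternatives seen so far, and stop with a probability that weakly increases with this count. Some memory of this kind is needed. In the original model with unbounded values, a rule that looks only at the best alternative so far cannot exceed $1/4$ once $k\ge2$.

Our lower bounds remain valid for bounded values, but we do not claim that they are tight there. In particular, we do not improve Theorems $1'$ and $2'$ of Schlag and Zapechelnyuk, which exploit a known upper bound on values.

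\subsection*{Alternative Benchmarks for Performance}
Comparisons with a prophet are the subject of a large literature. For discounted i.i.d.\ draws from a known distribution, the sharp ratio is due to \citet{Boshuizen}; see also \citet{KP}. \citet{CDFS} treat an unknown distribution with a finite horizon and no recall. These papers evaluate a rule at the outset only. \citet{AC} minimize ex-post regret in a version of the problem of \citet{Weitzman} with finitely many boxes and inspection costs. \citet{Malladi} studies worst-case search when similar items are known to have similar quality. We keep the criterion of Schlag and Zapechelnyuk, under which the guarantee must hold anew after each history.

\subsection*{Other Related Literature}
We take three ideas from Schlag and Zapechelnyuk: testing a rule against a rare and very valuable alternative, reading $1/4$ as the maximum of a product $a(1-a)$, and perturbing an environment to make it consistent with a given history. Our upper bound applies these ideas directly to history-dependent rules. Their lower bound rests on a reduction to stationary rules and binary environments, which we replace by a renewal inequality for subadditive functions. That inequality is related to the observation of \citet{Feige} that sampling each item with probability $1/n$ retains, on average, at least $1/n$ of a subadditive value.

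Sequences of the form $(1-a_{k-1})a_k$ with all $a_k\in[0,1]$ are known as \emph{chain sequences} in the theory of continued fractions and orthogonal polynomials \citep{Wall,Chihara}. The facts about them that we use are classical. They include the largest constant chain sequence of a given length \citep[see][]{IL}, the chain sequence of the Legendre polynomials, and the critical term $1/(16k^2)$ \citep[see][]{Chihara,Szwarc}. We include short proofs for completeness. What is new is that these sequences describe exactly what robust search can achieve.

\section{Model}

\subsection{Setting}
An individual has an outside option worth $x_0>0$. In rounds $t=1,2,\dots$ she draws alternatives $x_t$ from a set $X$, a Borel subset of a Euclidean space with $0\in X$. She may stop in any round $t\ge0$, and then receives
\[
x_0+g(\{x_1,\dots,x_t\}).
\]
The \emph{valuation} $g$ is a real function on the finite subsets of $X$, with $g(\varnothing)=g(\{0\})=0$, such that $g(\{x_1,\dots,x_t\})$ is Borel in $(x_1,\dots,x_t)$. Except in Appendix \ref{s:compl}, we assume that it is monotone and subadditive:
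\[
g(S)\le g(S\cup S')\le g(S)+g(S')\qquad\text{for all finite }S,S'\subset X.
\]
The \emph{standard model} of \citet{SZ} is the case where $X\subset\R_+$ and $g(S)=\max(S\cup\{x_0\})-x_0$. Other examples are the total value of the best $m$ alternatives, of the best affordable bundle, or of the best assignment of applicants to jobs.\footnote{A second copy of an alternative adds nothing. If copies matter, attach to each draw an independent, uniformly distributed serial number. Our guarantees for the class $\F_\infty$ defined below then apply.}

An alternative $x$ is \emph{useful} if $g(\{x\})>0$. In the standard model this means $x>x_0$. Adding an alternative that is not useful never changes the value of a set. We say that \emph{values are unbounded} if $\sup_{x\in X}g(\{x\})=\infty$.

The draws are i.i.d.\ according to an \emph{environment} $F$, a distribution on $X$ with $\int g(\{x\})\,dF(x)<\infty$. For $k=0,1,\dots$, let $\F_k$ be the set of environments under which, almost surely, all useful draws belong to some set $Z$ of at most $k$ alternatives. The set $Z$ depends on the environment. Let $\F_\infty$ be the set of all environments. Thus $\F_0\subset\F_1\subset\dots\subset\F_\infty$. The binary environment $F_{(z,\sigma)}$, which yields $z$ with probability $\sigma$ and $0$ otherwise, belongs to $\F_1$.

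Payoffs are discounted by $\delta\in(0,1)$, and each draw costs $\kappa\ge0$. Write
\[
\lambda=\frac{\delta}{1-\delta},\qquad K=\lambda\kappa,\qquad c=\frac{K}{x_0}.
\]
So $K$ is the present cost of searching forever, and $c$ measures it relative to the outside option.

A \emph{history} is a finite, possibly empty, sequence $h=(x_1,\dots,x_t)$. We write $S(h)$ for the set of useful alternatives in $h$. A \emph{decision rule} $p$ is a Borel function that assigns a stopping probability $p(h)$ to each history.

\subsection{Payoffs and Benchmarks}
Fix a history $h$ and let future draws follow $F$. Let $S_n$ be the set of useful alternatives available after $n$ further draws, so $S_0=S(h)$. Let $T$ be the number of further draws that rule $p$ makes. The payoff of $p$ is
\begin{equation}\label{e:U}
U_p(F,h)=\E\big[\delta^T(x_0+g(S_T))-(1-\delta^T)K\big],
\end{equation}
where the expression in brackets is $-K$ if $T=\infty$. The \emph{optimal payoff} is $V(F,h)=\sup_pU_p(F,h)$.

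We also use the \emph{flow benchmark}
\[
B(F,h)=(1-\delta)\sum_{n=0}^\infty\delta^n\,\E[x_0+g(S_n)].
\]
It is the payoff of someone who never stops, pays nothing for draws, and in each round enjoys the flow value of everything found so far. It is finite by subadditivity. By monotonicity, along every sequence of draws and for every $t$,
\[
\delta^t(x_0+g(S_t))\le(1-\delta)\sum_{n\ge t}\delta^n(x_0+g(S_n)).
\]
Hence even a prophet, who chooses $T$ after seeing all draws, obtains at most $B$. In particular,
\begin{equation}\label{e:VB}
x_0\le V(F,h)\le B(F,h).
\end{equation}

\subsection{Performance Criterion}
A history is \emph{consistent} with $F$ if it has positive probability under $F$. Following Schlag and Zapechelnyuk, the \emph{performance ratio} of $p$ on a class $\F$ of environments is
\[
R_p(\F)=\inf\left\{\frac{U_p(F,h)}{V(F,h)}:F\in\F,\ h\text{ consistent with }F\right\}.
\]
A rule is \emph{dynamically robust} on $\F$ if no rule has a higher performance ratio on $\F$.

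We say that $p$ \emph{secures} $r\ge0$ on $\F$ if
\[
U_p(F,h)\ge rB(F,h)\qquad\text{for all $F\in\F$ and all $h$ consistent with $F$.}
\]
By \eqref{e:VB}, this implies $R_p(\F)\ge r$. We state guarantees in terms of $B$ and impossibility results in terms of $V$. Both therefore apply to every benchmark in between, including the prophet.

\subsection{First Insights}

\subsubsection{Irrelevance of Priors}
Under a prior with finite support in $\F$, the payoff of $p$ after $h$ is the posterior mean of $U_p(F,h)$. The Bayesian optimum is at most the posterior mean of $V(F,h)$. So a nonnegative guarantee that holds in each environment in $\F$ holds under each such prior, as in Proposition 1 of Schlag and Zapechelnyuk.

\subsubsection{Necessity to Remember}
In the standard model, a rule is \emph{stationary} if it depends only on $\max\{x_0,\dots,x_t\}$. Schlag and Zapechelnyuk show that such rules suffice when all environments are feasible. They do not suffice for our purposes.

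\begin{proposition}\label{P:stat}
In the standard model with unbounded values, every stationary rule $p$ has $R_p(\F_k)\le1/4$ for all $k\ge2$.
\end{proposition}

We prove this in Appendix \ref{s:stat}. The only memory that we will need is a count. Given \emph{indices} $0\le a_0\le a_1\le\dots\le1$, the \emph{counting rule} stops after history $h$ with probability
\begin{equation}\label{e:q}
q_j=\frac{(1-\delta)a_j}{1-\delta a_j},\qquad\text{where }j=|S(h)|.
\end{equation}
Equivalently, $a_j=q_j/(1-\delta(1-q_j))$. So $a_j$ is the expected discount factor at the time of stopping if the count remains at $j$. The rule in Theorem 2 of Schlag and Zapechelnyuk has all indices equal to $1/2$.

\section{Environments with Few Alternatives}

We begin with an individual who knows that the environment belongs to $\F_k$.

\begin{theorem}\label{T:k}
Let $\kappa=0$, let $k\ge0$ be finite, and let $\phi=\pi/(k+3)$. The counting rule with indices
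\begin{equation}\label{e:ak}
a_j=\frac{\sin((j+1)\phi)}{2\cos\phi\,\sin((j+2)\phi)}\quad\text{for }j\le k,\qquad a_j=1\quad\text{for }j>k
\end{equation}

(a) secures $\rho_k=1/(4\cos^2\phi)$ on $\F_k$;

(b) is dynamically robust on $\F_k$, with performance ratio $\rho_k$, if values are unbounded.
\end{theorem}

Here is the intuition. If nothing useful ever arrives, the rule obtains the fraction $a_0$ of the outside option. Suppose instead that $j$ useful alternatives have been seen, and that there is one more, which is rare but so valuable that nothing else matters. Relative to someone who waits for it, the individual's discounted chance of finding it is $1-a_j$. Having found it, she keeps searching for a while and retains the fraction $a_{j+1}$ of its value. Only at count $k$ can she be sure that there is nothing left to find. The indices \eqref{e:ak} make all these threats equally harmful:
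\[
a_0=(1-a_0)a_1=\dots=(1-a_{k-1})a_k,\qquad a_k=1.
\]
For example, for $k=3$ they are $\frac13,\frac12,\frac23,1$, and the ratio is $\frac13$. Table \ref{Tab} lists some values of $\rho_k$, together with two guarantees from Section \ref{s:general}.

\begin{table}[!htb]
\[
\begin{array}{l|cccccc}
k&1&2&3&4&5&10\\\hline
\text{Best for $\F_k$ (Theorem \ref{T:k})}&.5000&.3820&.3333&.3080&.2929&.2652\\
\text{Keeping $1/4$ overall (Proposition \ref{P:trade})}&.3333&.2929&.2764&.2679&.2630&.2543\\
\text{One rule for all $k$ (Theorem \ref{T:all})}&.2667&.2571&.2540&.2525&.2517&.2505
\end{array}
\]
\caption{\small Performance ratios on $\F_k$ for unbounded values and $\kappa=0$.}\label{Tab}
\end{table}

\subsection{Proof of Theorem \ref{T:k}}
We rely on two propositions, both valid for every $\kappa\ge0$. The first shows that a counting rule faces no threat worse than those just described. This is the main step, because the count moves at random and is correlated with the value of what has been found.

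\begin{proposition}\label{P:low}
Let $k\in\{0,1,\dots,\infty\}$ and $r\ge0$. A counting rule secures $r$ on $\F_k$ if its indices satisfy
\[
r\le(1+c)a_0-c\qquad\text{and}\qquad r\le(1-a_j)a_{j+1}\quad\text{for all }0\le j<k.
\]
For $k=\infty$, the guarantee also holds after histories that have probability zero.
\end{proposition}

The second shows that no other use of the history can avoid these threats.

\begin{proposition}\label{P:up}
Let values be unbounded. For every decision rule $p$ there are numbers $0\le A_0\le A_1\le\dots\le1$ such that
\[
R_p(\F_0)\le(1+c)A_0-c\qquad\text{and}\qquad R_p(\F_{j+1})\le(1-A_j)A_{j+1}\quad\text{for all }j\ge0.
\]
\end{proposition}

Appendices \ref{s:low} and \ref{s:up} contain the proofs. Letting $j\to\infty$ in Proposition \ref{P:up}, we note for later use that
\begin{equation}\label{e:lim}
R_p(\F_\infty)\le\lim_{k\to\infty}R_p(\F_k)\le A(1-A),\qquad\text{where }A=\sup_jA_j.
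\end{equation}

To prove Theorem \ref{T:k}, put $a_{-1}=0$. The identity $2\cos\phi\sin((j+2)\phi)=\sin((j+1)\phi)+\sin((j+3)\phi)$ gives
\[
1-a_j=\frac{\sin((j+3)\phi)}{2\cos\phi\,\sin((j+2)\phi)},\qquad-1\le j\le k.
\]
Hence $a_j\in(0,1)$ for $0\le j<k$, $a_k=1$, and
\begin{equation}\label{e:eq}
(1-a_{j-1})a_j=\rho_k,\qquad0\le j\le k.
\end{equation}
The indices increase up to $j=k$, because $a_0>a_{-1}$ and $a\mapsto\rho_k/(1-a)$ is increasing. Part (a) now follows from Proposition \ref{P:low}.

For part (b), suppose that $R_p(\F_k)>\rho_k$. Take the numbers $A_j$ from Proposition \ref{P:up} and put $A_{-1}=0$. Since $\F_j\subset\F_k$, we have $(1-A_{j-1})A_j>\rho_k$ for $0\le j\le k$. By \eqref{e:eq} and induction, $A_j>a_j$ for these $j$. Thus $A_k>1$, which is impossible.\qed

\section{General Environments}\label{s:general}

From now on the individual knows no bound on $k$. She uses one rule, and cares about its performance on all classes $\F_k$ together.

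\subsection{Attainable Profiles}
A \emph{profile} is a sequence $1\ge r_0\ge r_1\ge\dots\ge0$. We write $r_\infty$ for its limit. It is natural to require monotonicity, since $R_p(\F_k)$ is weakly decreasing in $k$ for every rule.

\begin{theorem}\label{T:main}
Let $\kappa\ge0$ and let values be unbounded. For every profile, the following statements are equivalent.

(a) Some decision rule $p$ has $R_p(\F_k)\ge r_k$ for all finite $k$.

(b) Some counting rule secures $r_k$ on $\F_k$ for all $k\in\{0,1,\dots,\infty\}$.

(c) There are numbers $a_0,a_1,\dots$ in $[0,1]$ such that
\begin{equation}\label{e:chain}
\frac{r_0+c}{1+c}\le a_0\qquad\text{and}\qquad r_k\le(1-a_{k-1})a_k\quad\text{for all }k\ge1.
\end{equation}

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) also hold for bounded values.
\end{theorem}

\begin{proof}
Statement (b) implies (a) by \eqref{e:VB}, and (a) implies (c) by Proposition \ref{P:up}. Assume (c), and let $\hat a_j=\max_{i\le j}a_i$. For $k\ge1$, choose $i\le k-1$ with $a_i=\hat a_{k-1}$. Then
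\[
(1-\hat a_{k-1})\hat a_k\ge(1-a_i)a_{i+1}\ge r_{i+1}\ge r_k.
\]
So the weakly increasing sequence $(\hat a_j)$ also satisfies \eqref{e:chain}. As the profile is weakly decreasing, Proposition \ref{P:low} applies to these indices with $r=r_k$, for every $k\le\infty$. This gives (b).
\end{proof}

By lowering $a_0,a_1,\dots$ in turn, one can make all inequalities in \eqref{e:chain} equalities. So (c) says that $(\frac{r_0+c}{1+c},r_1,r_2,\dots)$ is a chain sequence. For a strictly positive profile, it holds if and only if the recursion $a_0=\frac{r_0+c}{1+c}$, $a_k=r_k/(1-a_{k-1})$ stays below $1$. The condition does not involve the valuation, and it involves $\delta$, $\kappa$, and $x_0$ only through $c$.

\subsection{Performance without Knowledge of the Support Size}
For unbounded values and $\kappa=0$, the rule with constant index $1/2$ has performance ratio exactly $1/4$ on every $\F_k$ with $k\ge1$, because its worst case is already approached by binary environments. The next rule does better on all these classes at once.

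\begin{theorem}\label{T:all}
Let $\kappa=0$, and define
\[
r_k^*=\frac{(k+1)^2}{(2k+1)(2k+3)}=\frac14+\frac1{4(2k+1)(2k+3)}.
\]

(a) The counting rule with indices $a_j=\frac{j+1}{2j+3}$ secures $r_k^*$ on $\F_k$ for every finite $k$, and secures $1/4$ on $\F_\infty$.

(b) If values are unbounded and a rule $p$ has $R_p(\F_k)\ge r_k^*$ for all finite $k\ge0$, then equality holds for all these $k$.

(c) If values are unbounded, then every rule $p$ has
\[
\liminf_{k\to\infty}\,k^2\left(R_p(\F_k)-\tfrac14\right)\le\tfrac1{16}.
\]
\end{theorem}

See Appendix \ref{s:all} for the proof. The only class on which this rule has a lower guarantee than the constant rule is $\F_0$, where nothing useful can be found. There it obtains $1/3$ instead of $1/2$.

Theorems \ref{T:k} and \ref{T:all} together measure the value of knowing $k$. The margin over $1/4$ is asymptotically $\pi^2/(4k^2)$ when $k$ is known, and $1/(16k^2)$ when one rule must serve for all $k$.

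An intermediate case is an individual who believes that the environment is in $\F_k$, but wants protection against being wrong.

\begin{proposition}\label{P:trade}
Let $\kappa=0$ and let values be unbounded.

(a) For each finite $k\ge1$, the maximum of $R_p(\F_k)$ subject to $R_p(\F_\infty)\ge1/4$ is $\rho_{2k+1}$.

(b) For each $r\in[\frac13,\frac12]$, the maximum of $R_p(\F_\infty)$ subject to $R_p(\F_1)\ge r$ is
\[
\frac{r(1-2r)}{(1-r)^2}.
\]
\end{proposition}

We prove this in Appendix \ref{s:trade}. Part (b) is the exact tradeoff between Theorems 1 and 2 of Schlag and Zapechelnyuk. A ratio of $1/3$ on $\F_1$ is compatible with the full guarantee of $1/4$ overall. Insisting on $1/2$ on $\F_1$ leaves no positive guarantee overall.

\subsection{Additive Search Costs}
Finally, we determine the dynamically robust ratio on $\F_\infty$ for arbitrary costs.

\begin{theorem}\label{T:cost}
Let $\kappa\ge0$ and $x_0>0$, and define
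\[
b=\max\left\{\frac12,\ \frac{\sqrt{c^2+4c}-c}{2}\right\}.
\]
The rule that stops with the constant probability $(1-\delta)b/(1-\delta b)$

(a) secures $b(1-b)$ on $\F_\infty$;

(b) is dynamically robust on $\F_\infty$, with performance ratio $b(1-b)$, if values are unbounded.
\end{theorem}

Appendix \ref{s:cost} contains the proof.

\begin{remark}
We have $b=1/2$ if and only if $c\le1/2$, that is, $x_0\ge2\delta\kappa/(1-\delta)$. In this range, Theorem \ref{T:cost} extends Theorems 2 and 3 of Schlag and Zapechelnyuk to subadditive valuations and the flow benchmark. For larger $c$, the optimal ratio with unbounded values is below $1/4$ but remains positive. It is about $0.236$ for $c=1$ and $0.196$ for $c=2$. By comparison, the rule with index $1/2$ earns $(1-c)x_0/2$ when nothing useful arrives, which is not positive for $c\ge1$.
\end{remark}

\section{Conclusion}

With unbounded values, robust search comes down to one sequence of tradeoffs. A high stopping probability after $j$ discoveries protects the value of the last discovery, and lowers the chance of making the next one. These tradeoffs are the only constraints on the performance ratios across support sizes. They are the same for all monotone subadditive valuations, and the same whether the individual is compared with an informed searcher or with a prophet.

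We have not determined the attainable profiles when values have a known upper bound. A rule can then gain from using the values of the alternatives as well as their number. We also leave open the exact ratios for valuations with limited complementarities.

\appendix

\section{Environments with Few Alternatives}

\subsection{Proof of Proposition \ref{P:low}}\label{s:low}
Fix $F\in\F_k$ and let $m=\int g(\{x\})\,dF(x)$. For $\theta\in(0,1]$, let $N_\theta$ be a geometric random variable with mean $\theta\lambda$,
\[
\Pr(N_\theta=n)=\frac1{1+\theta\lambda}\left(\frac{\theta\lambda}{1+\theta\lambda}\right)^n,\qquad n=0,1,\dots,
\]
independent of the draws. Its generating function is $\E[s^{N_\theta}]=1/(1+\theta\lambda(1-s))$. Let $D_\theta$ be the set of useful alternatives among $N_\theta$ draws from $F$. For a finite set $S$ of useful alternatives, define
\[
\Phi_\theta(S)=\E[g(S\cup D_\theta)].
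\]
Monotonicity and subadditivity give
\begin{equation}\label{e:growth}
g(S)\le\Phi_\theta(S)\le g(S)+\lambda m.
\end{equation}
Since $\Pr(N_1=n)=(1-\delta)\delta^n$, we have
\begin{equation}\label{e:BPhi}
B(F,h)=x_0+\Phi_1(S(h)).
\end{equation}

Call a draw \emph{new} if it is useful and not in $S$, and let $\nu=\nu(S)$ be the probability of a new draw. Then
\[
\pi_\theta(S):=\Pr(D_\theta\subset S)=\E\big[(1-\nu)^{N_\theta}\big]=\frac1{1+\theta\lambda\nu}.
\]
Suppose that $\nu>0$. Conditioning on whether $N_\theta=0$ and, if not, on the first draw $x$, we get
\[
(1+\theta\lambda)\Phi_\theta(S)=g(S)+\theta\lambda\Big((1-\nu)\Phi_\theta(S)+\nu\,\E[\Phi_\theta(S\cup\{x\})\mid x\text{ new}]\Big).
\]
This rearranges to
\begin{equation}\label{e:first}
\Phi_\theta(S)=\pi_\theta(S)g(S)+(1-\pi_\theta(S))\,\E[\Phi_\theta(S\cup\{x\})\mid x\text{ new}].
\end{equation}

The following renewal inequality says that $\Phi_\theta(S)/\theta$ decreases in $\theta$, with a remainder. The remainder is exactly what is needed to pass from one count to the next.

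\begin{lemma}\label{L:renew}
For $0<\theta\le\theta'\le1$,
\[
\frac{\Phi_{\theta'}(S)}{\theta'}\le\frac{\Phi_\theta(S)}{\theta}-\left(\frac1\theta-\frac1{\theta'}\right)\pi_\theta(S)g(S).
\]
In particular, $\Phi_\theta(S)\ge\theta\,\Phi_1(S)$.
\end{lemma}

\begin{proof}
We use a standard decomposition of the geometric distribution. With $\beta=\theta/\theta'$ and $u=\lambda(1-s)$,
\[
\frac1{1+\theta'u}=\frac1{1+\theta u}\left(\beta+\frac{1-\beta}{1+\theta'u}\right).
\]
So $N_{\theta'}$ can be generated by taking $N_\theta$ and, independently with probability $1-\beta$, adding an independent copy of $N_{\theta'}$. Let $D$ and $D'$ be independent and distributed as $D_\theta$ and $D_{\theta'}$. Then
\begin{equation}\label{e:dec}
\Phi_{\theta'}(S)=\beta\,\Phi_\theta(S)+(1-\beta)\,\E[g(S\cup D\cup D')].
\end{equation}
Next,
\[
g(S\cup D\cup D')\le g(S\cup D)+g(S\cup D')-g(S)\one\{D\subset S\}.
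\]
Indeed, this is an equality if $D\subset S$, and follows from subadditivity otherwise. Taking expectations and substituting into \eqref{e:dec} yields
\[
\Phi_{\theta'}(S)\le\Phi_\theta(S)+(1-\beta)\big(\Phi_{\theta'}(S)-\pi_\theta(S)g(S)\big).
\]
All terms are finite by \eqref{e:growth}. Rearranging and dividing by $\theta$ gives the first claim. The second follows by taking $\theta'=1$.
\end{proof}

\begin{lemma}\label{L:gain}
Under the assumptions of Proposition \ref{P:low}, let $h$ be consistent with $F$, or arbitrary if $k=\infty$. Then the counting rule satisfies $\E[\delta^Tg(S_T)]\ge r\,\Phi_1(S(h))$, where $\delta^Tg(S_T)=0$ if $T=\infty$.
\end{lemma}

\begin{proof}
We may assume $r>0$. If $k<\infty$, call $S$ \emph{admissible} if it consists of useful alternatives that have positive probability under $F$. If $k=\infty$, call every finite set of useful alternatives admissible. The sets $S_0=S(h),S_1,\dots$ are almost surely admissible. Moreover, an admissible $S$ with $\nu(S)>0$ has $|S|<k$.

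Since $r\le(1+c)a_0-c\le a_0\le a_j$, the numbers $\theta_j=r/a_j$ lie in $(0,1]$. They are weakly decreasing, and by assumption
\begin{equation}\label{e:theta}
\theta_{j+1}\le1-a_j\qquad\text{for }j<k.
\end{equation}
Define
\[
L(S)=a_j\Phi_{\theta_j}(S),\qquad\text{where }j=|S|.
\]
By Lemma \ref{L:renew}, $L(S)\ge r\,\Phi_1(S)$. It remains to show that $\E[\delta^Tg(S_T)]\ge L(S_0)$.

\emph{Step 1.} Let $S$ be admissible with $|S|=j$, and let $S^+$ be the set of useful alternatives after one more draw. We claim that
\begin{equation}\label{e:sub}
L(S)\le q_jg(S)+(1-q_j)\delta\,\E[L(S^+)].
\end{equation}
By \eqref{e:q}, multiplication by $(1-\delta a_j)/(1-\delta)=1+(1-a_j)\lambda$ turns \eqref{e:sub} into the equivalent inequality
\begin{equation}\label{e:sub2}
L(S)\le a_jg(S)+(1-a_j)\lambda\,\E[L(S^+)-L(S)].
\end{equation}
If $\nu=0$, then $L(S)=a_jg(S)$ and $S^+=S$ almost surely, so \eqref{e:sub2} holds.

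Let $\nu>0$, so that $j<k$. Write $\theta=\theta_{j+1}$, $\pi=\pi_\theta(S)$, and
\[
M=\E[L(S\cup\{x\})\mid x\text{ new}]=a_{j+1}\E[\Phi_\theta(S\cup\{x\})\mid x\text{ new}].
\]
Apply Lemma \ref{L:renew} with $\theta'=\theta_j$, multiply by $r$, and then use \eqref{e:first}. This gives
\begin{equation}\label{e:key}
L(S)\le a_{j+1}\Phi_\theta(S)-(a_{j+1}-a_j)\pi g(S)=\pi a_jg(S)+(1-\pi)M.
\end{equation}
We have $M\ge a_jg(S)$, because $a_{j+1}\ge a_j$ and $g$ is monotone. So \eqref{e:key} implies $L(S)\le M$. Multiplying \eqref{e:key} by $1/\pi=1+\theta\lambda\nu$ and using \eqref{e:theta}, we obtain
\[
L(S)\le a_jg(S)+\theta\lambda\nu(M-L(S))\le a_jg(S)+(1-a_j)\lambda\nu(M-L(S)).
\]
Since $\E[L(S^+)-L(S)]=\nu(M-L(S))$, this is \eqref{e:sub2}.

\emph{Step 2.} Iterating \eqref{e:sub} $n$ times gives
\[
L(S_0)\le\E\big[\delta^Tg(S_T)\one\{T<n\}\big]+\delta^n\E\big[L(S_n)\one\{T\ge n\}\big].
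\]
By \eqref{e:growth} and subadditivity, the last term is at most $\delta^n(g(S_0)+(n+\lambda)m)$. It vanishes as $n\to\infty$, which proves the lemma.
\end{proof}

To finish the proof of Proposition \ref{P:low}, note that the rule stops with probability at least $q_0$ in every round. Hence $\E[\delta^T]\ge q_0/(1-\delta(1-q_0))=a_0$. By \eqref{e:U}, Lemma \ref{L:gain}, and \eqref{e:BPhi},
\begin{align*}
U_p(F,h)&=\E[\delta^Tg(S_T)]+(x_0+K)\E[\delta^T]-K\\
&\ge r\,\Phi_1(S(h))+x_0\big((1+c)a_0-c\big)\ge rB(F,h),
\end{align*}
as required.\qed

\subsection{Proof of Proposition \ref{P:up}}\label{s:up}
Fix a rule $p$. Write $\oplus$ for concatenation and $\mathbf 0^t$ for a sequence of $t$ zeros. For a history $h$, let
\[
w_t(h)=\prod_{s=0}^{t-1}\big(1-p(h\oplus\mathbf 0^s)\big)\qquad\text{and}\qquad\alpha(h)=\sum_{t=0}^\infty\delta^t\big(w_t(h)-w_{t+1}(h)\big).
\]
If only zeros follow $h$, then $w_t(h)=\Pr(T\ge t)$ and $\alpha(h)=\E[\delta^T]$. Summation by parts gives
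\begin{equation}\label{e:parts}
\sum_{t=1}^\infty\delta^tw_t(h)=\lambda(1-\alpha(h)).
\end{equation}
Let $\HH_j$ be the set of histories $h$ with $|S(h)|\le j$ in which every entry is either $0$ or useful. Define
\begin{equation}\label{e:A}
A_j=\sup_{h\in\HH_j}\alpha(h).
\end{equation}
These numbers lie in $[0,1]$ and are weakly increasing.

The next lemma is the perturbation argument behind Proposition 2 of \citet{SZ}.

\begin{lemma}\label{L:pert}
Let $h\in\HH_j$, let $z$ be useful, and let $\sigma\in[0,1]$. Whether or not $h$ is consistent with $F=F_{(z,\sigma)}$, we have $U_p(F,h)\ge R_p(\F_{j+1})V(F,h)$.
\end{lemma}

\begin{proof}
Let $G$ be uniform on $S(h)\cup\{0\}$, and let $F^\eta=(1-\eta)F+\eta G$ for $\eta\in(0,1)$. Then $F^\eta\in\F_{j+1}$ and $h$ is consistent with $F^\eta$. So the inequality holds for $F^\eta$.

Couple the draws from $F$ and $F^\eta$ so that the first $n$ draws agree with probability at least $1-n\eta$. Let $C=x_0+g(S(h)\cup\{z\})+K$. In both environments the realized payoff lies in $[-K,-K+\delta^TC]$. Hence, for every rule $p'$ and every $n$,
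\[
|U_{p'}(F^\eta,h)-U_{p'}(F,h)|\le C(n\eta+\delta^n).
\]
This bound is uniform in $p'$. Thus both $U_p$ and $V$ converge to their values under $F$ as $\eta\to0$.
\end{proof}

If all draws are zero, then at the empty history the optimal payoff is $x_0$, and the payoff of $p$ is at most $(x_0+K)A_0-K$. This proves $R_p(\F_0)\le(1+c)A_0-c$.

Now fix $j\ge0$ and write $r=R_p(\F_{j+1})$. We may assume $r>0$. Let $h\in\HH_j$, let $z$ be useful with $v=g(\{z\})$, and let $F=F_{(z,\sigma)}$ with $\sigma\in(0,1)$. Let $\tau$ be the number of further draws until $z$ appears. Then $\E[\delta^\tau]=\lambda\sigma/(1+\lambda\sigma)$. Waiting for $z$ shows that
\begin{equation}\label{e:Vlow}
V(F,h)\ge\frac{v\lambda\sigma}{1+\lambda\sigma}-K.
\end{equation}
By subadditivity,
\[
U_p(F,h)\le x_0+g(S(h))+v\,\E[\delta^T\one\{\tau\le T\}].
\]
The event $\{\tau=t\le T\}$ has probability $(1-\sigma)^{t-1}\sigma w_t(h)$. It leads to the history $h'=h\oplus\mathbf 0^{t-1}\oplus z$, which is in $\HH_{j+1}$. Consider the expected discount factor from $h'$ until stopping. Stopping before $z$ appears again contributes at most $\alpha(h')\le A_{j+1}$. Stopping at or after its next appearance contributes at most $\E[\delta^\tau]\le\lambda\sigma$. Therefore, by \eqref{e:parts},
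\begin{equation}\label{e:Uup}
U_p(F,h)\le x_0+g(S(h))+v\lambda\sigma(1-\alpha(h))(A_{j+1}+\lambda\sigma).
\end{equation}
Combine Lemma \ref{L:pert} with \eqref{e:Vlow} and \eqref{e:Uup}, and divide by $v\lambda\sigma$. As values are unbounded, we can let $v\to\infty$ with $h$ and $\sigma$ fixed. We get
\[
\frac r{1+\lambda\sigma}\le(1-\alpha(h))(A_{j+1}+\lambda\sigma).
\]
Letting $\sigma\to0$ gives $r\le(1-\alpha(h))A_{j+1}$. This holds for every $h\in\HH_j$, so $r\le(1-A_j)A_{j+1}$.\qed

\subsection{Proof of Proposition \ref{P:stat}}\label{s:stat}
For a stationary rule, $\alpha(h)$ depends only on $\max\{x_0,\dots,x_t\}$. Every value of this maximum is reached by a history in $\HH_1$. So the numbers in \eqref{e:A} satisfy $A_2=A_1$, and for $k\ge2$,
\[
R_p(\F_k)\le R_p(\F_2)\le(1-A_1)A_1\le1/4.
\]
This proves the proposition.\qed

\section{General Environments}

\subsection{Proof of Theorem \ref{T:all}}\label{s:all}

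\emph{Part (a).} The indices $a_j=\frac{j+1}{2j+3}$ are increasing. With $a_{-1}=0$, they satisfy
\[
(1-a_{k-1})a_k=\frac{k+1}{2k+1}\cdot\frac{k+1}{2k+3}=r_k^*\qquad\text{for all }k\ge0.
\]
Since $r_k^*$ decreases to $1/4$, the claim follows from Proposition \ref{P:low}.

\emph{Part (b).} Take the numbers $A_j$ from Proposition \ref{P:up}, and put $A_{-1}=0$ and $e_j=A_j-a_j$. For all $j\ge0$,
\[
(1-A_{j-1})A_j\ge R_p(\F_j)\ge(1-a_{j-1})a_j>0.
\]
So $A_j<1$ for all $j$, and $e_j\ge0$ by induction. Suppose that $R_p(\F_n)>r_n^*$ for some $n$. Then $e_n>0$, and for $j\ge n$,
\[
e_{j+1}\ge\frac{(1-a_j)a_{j+1}}{1-a_j-e_j}-a_{j+1}=\frac{a_{j+1}e_j}{1-a_j-e_j}>0.
\]
Take reciprocals and substitute $1-a_j=\frac{j+2}{2j+3}$ and $a_{j+1}=\frac{j+2}{2j+5}$. This gives
\[
\frac1{(2j+5)e_{j+1}}\le\frac1{(2j+3)e_j}-\frac1{j+2}.
\]
As the harmonic series diverges, the left-hand side is eventually negative, a contradiction.

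\emph{Part (c).} Suppose that the claim fails. Then there is $\gamma>1/16$ such that, for all large $j$,
\begin{equation}\label{e:gamma}
(1-A_j)A_{j+1}\ge R_p(\F_{j+1})\ge\frac14+\frac\gamma{j(j+1)}.
\end{equation}
By \eqref{e:lim}, $\sup_jA_j=1/2$. So $u_j=j(\frac12-A_j)$ lies in $[0,j/2]$. In these terms, \eqref{e:gamma} gives $(j+1)u_j-ju_{j+1}\ge2u_ju_{j+1}+2\gamma$. Consequently,
\[
(j+1-2u_{j+1})(u_j-u_{j+1})\ge2u_{j+1}^2-u_{j+1}+2\gamma\ge2\gamma-\tfrac18>0.
\]
The first factor on the left lies in $[0,j+1]$. Hence $u_j-u_{j+1}\ge(2\gamma-\frac18)/(j+1)$ for all large $j$. Summing over $j$ contradicts $u_j\ge0$.\qed

\subsection{Proof of Proposition \ref{P:trade}}\label{s:trade}

\emph{Part (a).} Take the indices \eqref{e:ak} with $2k+1$ in place of $k$, so $\phi=\pi/(2k+4)$. Since $(k+2)\phi=\pi/2$, we have $a_k=1/2$. Keep $a_0,\dots,a_k$, and set all later indices to $1/2$. By Proposition \ref{P:low}, this rule secures $\rho_{2k+1}$ on $\F_k$ and $1/4$ on $\F_\infty$.

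Conversely, let $R_p(\F_\infty)\ge1/4$. Then $A_k\le A=1/2$ by \eqref{e:lim}. If $R_p(\F_k)>\rho_{2k+1}$, the induction in the proof of Theorem \ref{T:k}(b) gives $A_k>a_k=1/2$, a contradiction.

\emph{Part (b).} Let $d=r/(1-r)\in[\frac12,1]$. The claimed maximum equals $d(1-d)$, which is less than $r$. By Proposition \ref{P:low}, the indices $(r,d,d,\dots)$ secure $r$ on $\F_1$ and $d(1-d)$ on $\F_\infty$.

Conversely, let $R_p(\F_1)\ge r$. Then $A_0\ge r$ and $(1-A_0)A_1\ge r$, so $A\ge A_1\ge d\ge1/2$. By \eqref{e:lim}, $R_p(\F_\infty)\le d(1-d)$.\qed

\subsection{Proof of Theorem \ref{T:cost}}\label{s:cost}
The number $b_0=(\sqrt{c^2+4c}-c)/2$ is the nonnegative root of $x^2+cx-c$. It lies in $[0,1)$, and $b_0\le1/2$ if and only if $c\le1/2$. Since $b\ge b_0$, we have
\[
b(1-b)\le(1+c)b-c,
\]
with equality if $b=b_0$. Part (a) follows from Proposition \ref{P:low} with all indices equal to $b$.

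For part (b), Proposition \ref{P:up} and \eqref{e:lim} show that every rule satisfies
\[
R_p(\F_\infty)\le\min\{A(1-A),\ (1+c)A-c\}
\]
for some $A\in[0,1]$. If $b=1/2$ or $A\ge b$, the first term is at most $b(1-b)$. Otherwise $b=b_0$ and $A<b$, and the second term is less than $(1+c)b-c=b(1-b)$.\qed

\section{A Variation with Complementarities}\label{s:compl}

In this appendix we drop subadditivity and keep the rest of the model.

\begin{proposition}
Let $\kappa=0$. For every $\eps\in(0,1)$ there are a finite set $X$ and a monotone valuation $g$ such that every rule has $R_p(\F_\infty)<\eps$.
\end{proposition}

\begin{proof}
Choose $n\ge2$, then $\sigma>0$ with $n\sigma<1$ and $n\lambda\sigma<1$, and then $v\ge1$, so that
\begin{equation}\label{e:choice}
\left((1-\eps)\frac{1+n\lambda\sigma}{1-n\lambda\sigma}\right)^n+\frac{x_0+1}{vQ}<\eps,\qquad\text{where }Q=\prod_{i=1}^n\frac{i\lambda\sigma}{1+i\lambda\sigma}.
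\end{equation}
Let $X=\{0,1,\dots,n\}$. Let $g(S)$ be $v$, $1$, or $0$ according to whether $S$ contains all, some but not all, or none of $1,\dots,n$.

Suppose that $R_p(\F_\infty)\ge\eps$. The proof of Lemma \ref{L:pert} does not use subadditivity. Applying that lemma to the environment that yields only zeros gives $\alpha(h)\ge\eps$ for every history $h$.

Let $F$ yield each of $1,\dots,n$ with probability $\sigma$, and $0$ otherwise. Let $\tau$ be the number of further draws until all of $1,\dots,n$ have been seen. Let $Y_i$ be the supremum of $\E[\delta^\tau\one\{\tau\le T\}]$ over histories in which exactly $i$ of them are missing. Then $Y_0=1$. Conditioning on the first nonzero draw and using \eqref{e:parts}, we get
\[
Y_i\le(1-\eps)\lambda\sigma(iY_{i-1}+nY_i),\qquad\text{so}\qquad Y_i\le\frac{(1-\eps)i\lambda\sigma}{1-n\lambda\sigma}\,Y_{i-1}.
\]
At the empty history, the payoff of $p$ is at most $x_0+1+vY_n$. Waiting for the complete set yields at least $vQ$. By \eqref{e:choice}, the ratio of these two payoffs is less than $\eps$, a contradiction.
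\end{proof}

\end{document}
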